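# Two Spare Antennas Are Necessary and Sufficient to Learn Optimal Linear Feedback at a Plant-Independent Rate over Near-Gaussian Real MIMO Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai and Lau proposed learning the optimal controller of a linear plant from the observed matrices of a MIMO fading channel, with an asymptotic guarantee. We determine how many samples such learning needs. The plant and the access probability are known, transmit power has unit weight, and the real i.i.d. channel has an unknown density within a factor of two of the standard Gaussian. From $N$ samples, the learner outputs a stationary, channel-dependent feedback that is linear in the state. For fixed antenna numbers and confidence $3/4$, the minimax relative excess cost over all plants with a solvable Riccati equation is governed by the number $d=N_t-N_r$ of spare transmit antennas. It has order $N^{-2/3}$ for $d=2$, $(\log N)/N$ for $d=3$, and $1/N$ for $d\ge4$. The empirical Riccati equation attains these rates with constants independent of the plant, including its dimension and stability margin. For $d\le1$, the minimax excess does not tend to zero. On some controllable plants with bounded coefficients, every learner needs exponentially many samples in the state dimension. For $d\le0$ and exactly Gaussian fading, we also give plants on which the stochastic approximation iteration, started at the identity with any step sizes in $[0,1]$, produces with high probability only feedbacks of infinite cost for exponentially many slots.

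**Index Terms:** Sample complexity, MIMO fading, linear quadratic control, Riccati equation, minimax lower bounds, stochastic approximation.

## I. Introduction

When a remote controller reaches its actuator through a fading link, the energy needed to deliver a command changes from slot to slot. The best feedback therefore depends on the current channel and on the distribution of future channels. That distribution usually has to be learned. It is important to know how long learning takes, and whether a larger or more unstable plant makes it slower.

Sample complexity has been studied extensively for unknown plants with ideal links. Mania, Tu and Recht [2] show that the loss of certainty equivalent control is quadratic in the model error. Tsiamis et al. [3] and Zeng et al. [4] construct plants that take exponentially many samples to stabilize. Lee et al. [5] prove local minimax bounds under partial observation. In these works the difficulty is identification of the plant, and it disappears once the plant is known.

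Other works treat unknown channels or random parameters. Gatsis and Pappas [6] bound the samples needed to verify stability over a Bernoulli link, and [7] analyzes certainty equivalent control over such a link. Coppens and Patrinos [8] obtain a loss of order $1/N$ under multiplicative noise. These bounds depend on the plant. Du, Meng and Zhang [9] prove almost sure convergence of a stochastic approximation (SA) for a Riccati equation with random parameters. Closest to us, Cai and Lau [1] reduce optimal control over MIMO fading to an averaged Riccati equation and propose an SA iteration to solve it. Their aim is to avoid the curse of dimensionality, but they give no finite-sample bound.

In this paper, we determine how far the learning guarantee of [1] can be strengthened uniformly over plants. We work with a known plant and access probability, near-Gaussian real fading, and stationary linear feedback, as specified in Section II. The contributions are as follows.

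- **A plant-independent upper bound.** With at least two spare transmit antennas, one set of channel samples yields a near-optimal controller for every admissible plant simultaneously (Theorem 1).
- **Matching lower bounds for every learner.** The rates $N^{-2/3}$, $(\log N)/N$ and $1/N$ cannot be improved. With fewer than two spare antennas, the required sample size is exponential in the state dimension, although the plant is known (Theorem 2).
- **An exponential lower bound for SA.** With no spare antenna, there are plants on which the iteration of [1] takes exponentially long to produce any mean-square stabilizing feedback, under exactly the Gaussian law of [1] (Theorem 3).

Several ingredients are known. The heavy tail of the power needed for channel inversion is familiar in precoding [10], and so is the slow estimation of heavy-tailed means in statistics [11]. Amplification along a chain of states appears in [3], [4], and we use Le Cam's two-point method [12]. The new steps are a perturbation bound that contains no plant quantity, and an explicitly solvable plant that turns rare fades into errors in the feedback used on ordinary slots.

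*Notation:* $|x|$ is the Euclidean norm, $|x|_P^2=x^\top Px$, and $\|A\|$ is the spectral norm. The semidefinite order is $\preceq$. Positive constants $c,C$ depend only on $(N_t,N_r)$ and may change between occurrences. We write $f\asymp g$ for $cg\le f\le Cg$. Throughout, $d=N_t-N_r$ and $r=\min(N_t,N_r)$.

## II. System Model

This section recalls the model of [1], with transmit weight $R=I$, and states the learning problem.

### A. Plant Model

**Assumption 1** *(Plant).* The state $x_k\in\mathbb R^S$ satisfies $x_{k+1}=Ax_k+B\tilde u_k+w_k$ and $x_0=0$. The $w_k$ are i.i.d. with mean zero and covariance $W\succ0$.

### B. Channel Model

The actuator applies
$$\tilde u_k=\delta_kH_ku_k+n_k,\qquad H_k\in\mathbb R^{N_r\times N_t}.$$
The $\delta_k$ are i.i.d. Bernoulli with mean $p\in(0,1]$, and the $n_k$ are i.i.d. $\mathcal N(0,I)$. The sequences $w,\delta,H,n$ are independent. The controller sees $(x_k,\delta_k,H_k)$ before choosing $u_k$.

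**Assumption 2** *(Unknown fading law).* Let $\gamma$ be the law of a matrix with i.i.d. $\mathcal N(0,1)$ entries. The $H_k$ are i.i.d. with an unknown law in
$$\mathcal C=\{\mu:\ \tfrac12\le \mathrm d\mu/\mathrm d\gamma\le2\}.$$

For $d\ge0$, put $T=(HH^\top)^{-1}$. The least energy that delivers a vector $v$ is $v^\top Tv$. Under $\gamma$, each $1/T_{ii}$ has the $\chi^2_{d+1}$ distribution [13, Sec. 3.2]. Since $T_{11}\le\|T\|\le\operatorname{tr}T$, every $\mu\in\mathcal C$ satisfies
$$\Pr\nolimits_\mu(\|T\|>t)\asymp t^{-(d+1)/2},\qquad t\ge1.\tag{1}$$

### C. Learning Problem Formulation

A *linear feedback* is a rule $u_k=\delta_kK(H_k)x_k$, where $K$ is any measurable matrix function. For weights $Q\succ0$ and $M\succeq0$, its cost is
$$J_\mu(K)=\lim_{n\to\infty}\frac1n\sum_{k<n}\mathbb E_\mu\big[|x_k|_Q^2+|u_k|^2+|\tilde u_k|_M^2\big]\in(0,\infty].$$
Put $J_\mu^*=\inf_KJ_\mu(K)$ and $\Sigma=W+BB^\top$. From now on, a *plant* is the whole tuple $(A,B,W,Q,M,p)$.

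For $P\succeq0$, define the symmetric matrix $g_H(P)$ by
$$x^\top g_H(P)x=|x|_Q^2+(1-p)|Ax|_P^2+p\min_u\big\{|u|^2+|Hu|_M^2+|Ax+BHu|_P^2\big\}.\tag{2}$$
With $Z=M+B^\top PB$, the minimizer is $u=K_P(H)x$, where
$$K_P(H)=-(I+H^\top ZH)^{-1}H^\top B^\top PA.$$
The averaged Riccati equation of [1] is
$$P=\mathbb E_\mu\, g_H(P).\tag{3}$$
A plant is *admissible* for $\mu$ if (3) has a solution $P\succeq0$. We verify admissibility of our examples directly.

**Problem 1** *(Learning from channel samples).* A learner knows the plant and observes $N$ independent matrices $H_1,\dots,H_N$ with law $\mu$. It may randomize, and it returns a linear feedback $\hat K$. How small can $J_\mu(\hat K)/J^*_\mu-1$ be made, uniformly over $\mu\in\mathcal C$ and admissible plants?

This includes learners that also operate the plant during those $N$ slots, because the resulting states can be simulated from the samples. The answer is expressed through
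$$\varepsilon_N^2=\begin{cases}1,&d\le1,\\ N^{-2/3},&d=2,\\ (\log N)/N,&d=3,\\ 1/N,&d\ge4,\end{cases}\qquad N\ge2.$$

## III. Plant-Independent Learning

In this section, we reduce the learning error of every plant to one statistic of the channel samples, and then bound that statistic.

### A. Cost Identity

Fix a random vector $x_0$ with $\mathbb Ex_0x_0^\top=\Sigma$, independent of the channel and access variables. A *trajectory* $\zeta=(x_k,u_k)_{k\ge0}$ starts at this $x_0$ and satisfies the noise-free equation $x_{k+1}=Ax_k+\delta_kBH_ku_k$. Here $u_k$ is a function of $x_0$ and $(\delta_j,H_j)_{j\le k}$. Put
$$\|\zeta\|^2=\sum_{k\ge0}\mathbb E\,\mathsf c_k,\qquad \mathsf c_k=|x_k|_Q^2+|u_k|^2+\delta_k|H_ku_k|_M^2.$$
Let $\zeta_K$ be the trajectory generated by $K$.

**Lemma 1** *(Completion of squares).* We have $J_\mu(K)=\operatorname{tr}M+\|\zeta_K\|^2$. For $P\succeq0$, put $\Delta=\mathbb E_\mu g_H(P)-P$. Every trajectory of finite norm satisfies
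$$\|\zeta\|^2=\operatorname{tr}(P\Sigma)+\sum_k\mathbb E\Big[x_k^\top\Delta x_k+\big|u_k-\delta_kK_P(H_k)x_k\big|^2_{I+\delta_kH_k^\top ZH_k}\Big].\tag{4}$$
If $P$ solves (3), then $K_P$ is optimal and $J_\mu^*=\operatorname{tr}M+\operatorname{tr}(P\Sigma)$. Its trajectory $\zeta^*$ satisfies
$$\|\zeta\|^2-\|\zeta^*\|^2=\|\zeta-\zeta^*\|^2.\tag{5}$$

*Proof:* See Appendix A.

### B. A Perturbation Bound without Plant Constants

Let $d\ge2$. The *empirical controller* is $K_{\hat P}$, where $\hat P$ is the limit of the iteration
$$P\mapsto\frac1N\sum_{i=1}^Ng_{H_i}(P)$$
started at zero. For $r\times r$ matrices $Z\succeq0$, define
$$\Xi_Z(H)=(T-I)-(T-I)(Z+T)^{-1}(T-I),$$
$$\mathcal D_N=\sup_{Z\succeq0}\Big\|\frac1N\sum_{i=1}^N\Xi_Z(H_i)-\mathbb E_\mu\Xi_Z(H)\Big\|.$$
Also put $c_0=\frac12\mathbb E_\gamma[(1+\|T\|)^{-2}\|H\|^{-2}]$. Neither $\mathcal D_N$ nor $c_0$ involves the plant.

**Lemma 2** *(Uniform perturbation bound).* Let $d\ge2$ and $\mu\in\mathcal C$. For every admissible plant, $\hat P$ exists. If $\mathcal D_N\le c_0/4$, then
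$$J_\mu(K_{\hat P})\le\big(1+64\,\mathcal D_N^2/c_0^2\big)J_\mu^*.$$

*Proof:* See Appendix B.

The error in the Bellman equation is bounded by a small multiple of the transmit power of the learned controller. Since that power is already part of the cost, no estimate of a decay rate is needed.

### C. Sufficient Sample Size

**Theorem 1** *(Plant-independent rates).* Let $d\ge2$. There is a constant $C$, bounded by a polynomial in $N_t$, with the following property. Let $\mu\in\mathcal C$ and $\nu\in(0,1)$, and suppose $C\varepsilon_N^2\le\nu^2$. With probability at least $1-\nu$,
$$J_\mu(K_{\hat P})\le\big(1+C\varepsilon_N^2/\nu^2\big)J_\mu^*$$
simultaneously for all admissible plants of all state dimensions.

*Proof:* See Appendix C.

## IV. Limits of Learning over MIMO Fading Channels

In this section, we construct the hard plants. We first bound every learner and then treat SA.

### A. Ring Plants

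Let $d\ge0$, let $\ell$ be a positive multiple of four, and put $a=2^\ell$. Define $\omega_j=2^{h_j}$ for $0\le j\le\ell$, where $h$ interpolates the following values linearly.

| $j$ | $0$ | $\ell/4$ | $\ell/2$ | $3\ell/4$ | $\ell$ |
|---|---|---|---|---|---|
| $d=0$ | $0$ | $\ell$ | $-\ell$ | $0$ | $0$ |
| $d=1$ | $0$ | $0$ | $-\ell$ | $0$ | $0$ |
| $d\ge2$ | $0$ | $-\ell/2$ | $-\ell$ | $-\ell/2$ | $0$ |

Summing geometric series gives
$$\sum_{j<\ell}\omega_j^{-2}\le Ca^2,\qquad q:=\sum_{j<\ell}\omega_j^2\asymp\begin{cases}a^2,&d=0,\\ \ell,&d=1,\\ 1,&d\ge2.\end{cases}\tag{6}$$

Put $D_j=\operatorname{diag}(2^j,\omega_j)$ and $b=(1,1)^\top$. The *ring plant* has blocks $x^{(0)},\dots,x^{(\ell-1)}\in\mathbb R^2\otimes\mathbb R^r$. Omitting the plant noise and the factors $\otimes I_r$, its dynamics are
$$x^{(j+1)}_{k+1}=D_{j+1}D_j^{-1}x_k^{(j)}\quad(j<\ell-1),\qquad x^{(0)}_{k+1}=D_\ell D_{\ell-1}^{-1}x_k^{(\ell-1)}+b\tilde u_k.$$
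We take $Q=W=I$, $M=I$ and $p=1$. Thus $S=2\ell r$, $\|A\|\le16$ and $\|B\|=\sqrt2$.

Each input drives two cycles. Each cycle is controllable, and their eigenvalues have moduli $2$ and $1$, respectively. Hence $(A,B)$ is controllable, and so is $(A,BH)$ almost surely. The first cycle forces the controller to invert very deep fades. The second makes the optimal gain sensitive to the average price of doing so.

One turn of the ring gives the two-state problem
$$A_\circ=\operatorname{diag}(a,1),\qquad Q_\circ=\sum_{j<\ell}D_j^2=\operatorname{diag}\big(\tfrac{a^2-1}3,q\big).$$
For an input weight $\rho\ge1$, let $X$ be the stabilizing solution of
$$X=Q_\circ+A_\circ\big(X-Xbb^\top X/\sigma\big)A_\circ,\qquad\sigma=\rho+b^\top Xb.\tag{7}$$
Put $z=1+b^\top Xb$, and define
$$\psi_z(H)=\frac1r\operatorname{tr}\big[zT(zI+T)^{-1}\big],\qquad\Psi_\mu(z)=\mathbb E_\mu\psi_z.$$
Call $\mu$ *isotropic* if it is invariant under $H\mapsto OH$ for every orthogonal $O$.

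**Lemma 3** *(Solution of the ring plant).* For isotropic $\mu\in\mathcal C$, there is a weight $\rho$ satisfying
$$\rho=1+(\sigma/z)\Psi_\mu(z).\tag{8}$$
The block diagonal matrix with blocks $P^{(j)}\otimes I_r$, where $D_jP^{(j)}D_j=X-\sum_{i<j}D_i^2$, then solves (3). Moreover,
$$\rho\asymp q,\qquad z\asymp\sigma\asymp a^2q,\qquad J_\mu^*\le Ca^2q,\qquad|b^\top Xe_2|=\sqrt{q\sigma}.\tag{9}$$

*Proof:* See Appendix D.

### B. Lower Bound for Every Learner

**Lemma 4** *(Indistinguishable laws with different gains).* Let $d\ge0$. For all large $N$, there are a ring length $\ell\le C\log N$ with $a\ge N^4$ and an isotropic $\mu_1\in\mathcal C$ such that
$$\mathrm{TV}(\gamma^{\otimes N},\mu_1^{\otimes N})\le\tfrac15,\qquad\mu_1^{\otimes\ell}\ge\tfrac12\gamma^{\otimes\ell},\qquad|\log(\sigma_1/\sigma_0)|\ge c\,\varepsilon_N.$$
Here $\sigma_0$ and $\sigma_1$ are given by Lemma 3 for $\mu_0=\gamma$ and $\mu_1$.

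*Proof:* See Appendix E.

**Theorem 2** *(Minimax lower bound).* Fix any $N_t,N_r\ge1$. For all large $N$, there are a law $\mu_1\in\mathcal C$ and a plant with
$$S\le C\log N,\quad\|A\|\le16,\quad\|B\|=\sqrt2,\quad Q=W=I,\quad M=\operatorname{diag}(I_r,0),\quad p=1$$
for which the following hold. The plant is admissible for $\mu_0=\gamma$ and for $\mu_1$, and $(A,BH)$ is almost surely controllable. Every learner in Problem 1 satisfies
$$\max_{i=0,1}\ \Pr\nolimits_{\mu_i}\Big(J_{\mu_i}(\hat K)\ge(1+c\,\varepsilon_N^2)J^*_{\mu_i}\Big)\ge\frac25.$$

*Proof:* See Appendix F.

The zero block of $M$ occurs only when $d<0$. The bound holds even if the learner is told both candidate laws.

### C. Lower Bound for Stochastic Approximation

For $p=1$, the iteration of [1] is
$$P_{k+1}=(1-\alpha_k)P_k+\alpha_kg_{H_k}(P_k).\tag{10}$$

**Theorem 3** *(Exponential time to a stabilizing iterate).* Let $d\le0$ and $\mu=\gamma$. For every $\ell\ge1$, there is an admissible plant with
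$$S=\ell r,\quad\|A\|=2,\quad\|B\|=1,\quad Q=W=I,\quad M=\operatorname{diag}(I_r,0),\quad p=1,$$
such that $(A,BH)$ is almost surely controllable and the following holds. Start (10) at $P_0=I$, with any step sizes $\alpha_k\in[0,1]$, which may depend on the data. Then
$$\Pr\big(J_\gamma(K_{P_k})=\infty\text{ for all }k\le N\big)\ge1-CN2^{-S/r},\qquad N\ge1.$$

*Proof:* See Appendix G.

This theorem evaluates each iterate as a stationary feedback. It is consistent with eventual convergence of (10).

## V. Comparison of Antenna Configurations

Let $N^*(\epsilon)$ be the least sample size at which some learner achieves $J_\mu(\hat K)\le(1+\epsilon)J_\mu^*$ with probability at least $3/4$, for every $\mu\in\mathcal C$ and every admissible plant. For fixed antenna numbers and small $\epsilon$, Theorems 1 and 2 give the following.

| Spare antennas | $N^*(\epsilon)$ |
|---|---|
| $d\ge4$ | $\Theta(\epsilon^{-1})$ |
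| $d=3$ | $\Theta(\epsilon^{-1}\log(1/\epsilon))$ |
| $d=2$ | $\Theta(\epsilon^{-3/2})$ |
| $d\le1$ | $\infty$ |

For $d\le1$ and large $S$, at least $e^{cS}$ samples are still needed if the plants are restricted to dimension at most $S$ and to the coefficient bounds of Theorem 2. Thus, with one receive antenna, a third transmit antenna changes the worst-case sample size from exponential in $S$ to independent of $S$.

## VI. Conclusion

For a known plant and access probability under near-Gaussian real fading, optimal linear feedback can be learned at a plant-independent rate exactly when $N_t\ge N_r+2$. We determined the minimax rate in every such configuration and proved exponential lower bounds in all the others. The lower bounds concern stationary linear feedback, which includes the optimal controller and each feedback computed by the iteration of [1]. The sharp dependence of the constants on the antenna numbers remains open.

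## Appendix

### A. Proof of Lemma 1

Condition on the channel and access sequences. The state of the noisy system is then a sum of uncorrelated, zero-mean responses to the disturbances $Bn_j+w_j$, each of covariance $\Sigma$. Hence the expected cost in slot $k$ is $\operatorname{tr}M$ plus the first $k$ terms of $\|\zeta_K\|^2$. This proves the formula for $J_\mu(K)$, including when it is infinite.

Along a trajectory, $x_k$ is independent of $(\delta_k,H_k)$. Completing the square in (2) gives
$$\mathbb E\big[\mathsf c_k+|x_{k+1}|_P^2-|x_k|_P^2\big]=\mathbb E\Big[x_k^\top\Delta x_k+\big|u_k-\delta_kK_P(H_k)x_k\big|^2_{I+\delta_kH_k^\top ZH_k}\Big].\tag{11}$$
If $\|\zeta\|<\infty$, then $\sum_k\mathbb E|x_k|^2<\infty$ because $Q\succ0$. Summing (11) proves (4).

Suppose $P$ solves (3), so that $P\succeq Q$ and $\Delta=0$. Finite sums of (11) show that $\|\zeta^*\|^2\le\operatorname{tr}(P\Sigma)$. By (4), equality holds, and $\zeta^*$ has least norm in the affine space of finite-norm trajectories. It is therefore orthogonal to $\zeta-\zeta^*$, which gives (5). ∎

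### B. Proof of Lemma 2

Since $H(I+H^\top ZH)^{-1}H^\top=(Z+T)^{-1}$, we have
$$HK_P(H)=-(Z+T)^{-1}B^\top PA,\qquad g_H(P)=Q+A^\top PA-pA^\top PB(Z+T)^{-1}B^\top PA.\tag{12}$$

*Existence.* Let $P$ solve (3), and put $\bar K=\mathbb E_\mu[HK_P(H)]$. This is finite because $(Z+T)^{-1}\preceq HH^\top$. Jensen's inequality in (2) gives
$$P-Q\succeq(1-p)A^\top PA+p(A+B\bar K)^\top P(A+B\bar K).$$
Choosing $u=H^\top T\bar Kx$ in (2) therefore yields
$$g_H(tP)\preceq Q+p\bar K^\top(M+T)\bar K+t(P-Q).$$
For large $t$, the sample average of the right side is at most $tP$. The maps $g_H$ are monotone and continuous. Hence the empirical iteration increases from zero to a fixed point $\hat P\succeq Q$.

*The Bellman error.* Write $\hat K=K_{\hat P}$ and
$$Z=M+B^\top\hat PB,\qquad L=(Z+I)^{-1}B^\top\hat PA.$$
Expanding $Z+I=(Z+T)-(T-I)$ shows that
$$(Z+I)(Z+T)^{-1}(Z+I)=Z+I-\Xi_Z(H).$$
By (12), $g_H(\hat P)$ is $pL^\top\Xi_Z(H)L$ plus a matrix independent of $H$. Thus $\Delta=\mathbb E_\mu g_H(\hat P)-\hat P$ satisfies
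$$|x^\top\Delta y|\le p\,\mathcal D_N|Lx||Ly|.$$

Also by (12), $Lx=-(Z+I)^{-1}(Z+T)H\hat K(H)x$. Both $(Z+I)^{-1}Z$ and $(Z+I)^{-1}$ have norm at most one, so
$$|Lx|\le(1+\|T\|)\,\|H\|\,|\hat K(H)x|.$$
It follows that $\mathbb E_\mu|\hat K(H)x|^2\ge c_0|Lx|^2$. With $\eta=\mathcal D_N/c_0\le1/4$, we obtain
$$|x^\top\Delta y|\le\eta\,\big(\mathbb E_\mu|\delta\hat K(H)x|^2\big)^{1/2}\big(\mathbb E_\mu|\delta\hat K(H)y|^2\big)^{1/2}.\tag{13}$$

*Finite cost.* Hold the training sample fixed, and let $\hat\zeta=(\hat x,\hat u)$ be the trajectory of $\hat K$. By (13), the right side of (11) is at most $\eta\,\mathbb E|\hat u_k|^2\le\eta\,\mathbb E\mathsf c_k$. Summing gives $(1-\eta)\|\hat\zeta\|^2\le\operatorname{tr}(\hat P\Sigma)<\infty$.

*The quadratic bound.* Write $\zeta^*=(x^*,u^*)$ and $f_k=u_k^*-\delta_k\hat K(H_k)x_k^*$. For input sequences, use the norm $\|f\|_2^2=\sum_k\mathbb E|f_k|^2$. Apply (4) with $\hat P$ to both trajectories and subtract. By (5), (13) and Cauchy–Schwarz,
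$$\begin{aligned}\|\hat\zeta-\zeta^*\|^2+\|f\|_2^2&\le\sum_k\mathbb E\,(\hat x_k-x_k^*)^\top\Delta(\hat x_k+x_k^*)\\&\le\eta\,\|\hat u-u^*+f\|_2\,\|\hat u+u^*-f\|_2.\end{aligned}$$
Set $s=\|\hat\zeta-\zeta^*\|+\|f\|_2$. Then $s^2/2\le\eta s(2\|\zeta^*\|+s)$, so $s\le8\eta\|\zeta^*\|$. Finally, (5) gives
$$J_\mu(\hat K)-J_\mu^*\le s^2\le64\eta^2J_\mu^*.\qquad∎$$

### C. Proof of Theorem 1

Since $0\preceq(Z+T)^{-1}\preceq T^{-1}$, we have $I-T^{-1}\preceq\Xi_Z\preceq T-I$. Therefore
$$\|\Xi_Z(H)\|\le F(H):=\max(\|T\|,\|H\|^2).$$

We use two standard results.

1. A family of sets defined by one polynomial inequality of degree $D$ with $k$ real parameters has VC dimension at most $2k\log_2(8eD)$ [14].
2. Suppose a countable class of functions has envelope $F$, and its subgraphs have VC dimension at most $V\ge1$. Then the expected uniform deviation of its sample means is at most an absolute constant times $(V\,\mathbb EF^2/N)^{1/2}$ [15, Thms. 2.6.7 and 2.14.1].

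Multiplying the inequality $t<(\Xi_Z)_{ij}$ by $\det(Z+T)>0$ gives a polynomial inequality of degree at most $r+1$ in $(Z,T,t)$. It has $r(r+1)/2$ parameters. By continuity, rational $Z$ suffice. Setting all functions to zero outside a fixed set increases the VC dimension by at most a constant.

Apply the second result to each entry on $\{F\le\theta\}$, and bound the remainder by $F$. This gives
$$\mathbb E\,\mathcal D_N\le C\Big(\frac{\mathbb E_\mu[F^2;F\le\theta]}N\Big)^{1/2}+2\,\mathbb E_\mu[F;F>\theta].\tag{14}$$
Here and in Appendix E, take
$$\theta=\begin{cases}N^{2/(d+1)},&0\le d\le2,\\ \sqrt{N\log N},&d=3,\\ \sqrt N,&d\ge4.\end{cases}\tag{15}$$
For $t\ge1$,
$$\Pr\nolimits_\mu(F>t)\le2r\Pr(\chi^2_{d+1}<r/t)+2t^{-3}\,\mathbb E_\gamma(\operatorname{tr}HH^\top)^3\le Ct^{-\min(d+1,5)/2}.$$
Thus the truncated second moment is at most $C\sqrt\theta$, $C\log N$ and $C$ for $d=2$, $d=3$ and $d\ge4$, respectively. The last term of (14) is at most $C\theta^{-1/2}$, $C\theta^{-1}$ and $C\theta^{-3/2}$. In each case, $\mathbb E\mathcal D_N\le C\varepsilon_N$.

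All these constants are polynomially bounded in $N_t$. So is $1/c_0$. Indeed, $\mathbb E_\gamma\operatorname{tr}T=r/(d-1)\le r$, so with probability at least $1/2$ under $\gamma$, both $\|T\|\le4r$ and $\|H\|^2\le4rN_t$. Markov's inequality and Lemma 2 complete the proof. ∎

### D. Proof of Lemma 3

Let $\chi_{\rm cl}$ and $\chi_{\rm ol}$ be the closed-loop and open-loop characteristic polynomials of the two-state problem. The return difference identity [16, Sec. 2.5] states that
$$\sigma\left|\frac{\chi_{\rm cl}(e^{i\vartheta})}{\chi_{\rm ol}(e^{i\vartheta})}\right|^2=\rho+\Phi(\vartheta),\qquad\Phi(\vartheta)=\frac{(a^2-1)/3}{|e^{i\vartheta}-a|^2}+\frac q{|e^{i\vartheta}-1|^2}.$$
The roots of $\chi_{\rm cl}$ lie in the unit disk, so Jensen's formula gives
$$\log\sigma=2\log a+\frac1{2\pi}\int_0^{2\pi}\log(\rho+\Phi)\,\mathrm d\vartheta.$$
The first term of $\Phi$ is at most one. Also, $\log|e^{i\vartheta}-1|$ has mean zero, and $\Phi\le1+q$ when $\cos\vartheta\le0$. Consequently,
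$$a^2\max(\rho,q)\le\sigma\le a^2(4\rho+4+q),\qquad\frac{\mathrm d\log\sigma}{\mathrm d\log\rho}\ge\frac\rho{2(\rho+1+q)}.\tag{16}$$
Since $z=\sigma-\rho+1$, it follows that
$$1-a^{-2}\le z/\sigma\le1.\tag{17}$$

Next,
$$\frac1{2r}\min(\|T\|,z)\le\psi_z\le\min(\|T\|,z).\tag{18}$$
By (1), for $z\ge2$,
$$\Psi_\mu(z)\asymp\begin{cases}\sqrt z,&d=0,\\ \log z,&d=1,\\ 1,&d\ge2.\end{cases}\tag{19}$$

The right side of (8) is continuous in $\rho$. It exceeds $\rho$ at $\rho=1$, and for fixed $\ell$ it is $O(\sqrt\rho)$ as $\rho\to\infty$. Hence (8) has a solution. In the three cases of (19), every solution satisfies, respectively,
$$\rho\asymp a\sqrt{\rho+q},\qquad\rho\asymp\ell+\log(\rho+q),\qquad\rho\asymp1.$$
Together with (6), each relation gives $\rho\asymp q$. Thus $z\asymp\sigma\asymp a^2q$.

We now verify (3). The stated blocks are positive definite because $X\succeq Q_\circ$. They give $P^{(0)}=X$ and $Z=zI$. Isotropy and (8) imply
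$$\mathbb E_\mu(zI+T)^{-1}=\frac1z\Big(1-\frac{\Psi_\mu(z)}z\Big)I=\frac1\sigma I.$$
By (12), equation (3) therefore reduces to
$$D_jP^{(j)}D_j=D_j^2+D_{j+1}P^{(j+1)}D_{j+1}\qquad(j<\ell-1),$$
$$D_{\ell-1}P^{(\ell-1)}D_{\ell-1}=D_{\ell-1}^2+A_\circ(X-Xbb^\top X/\sigma)A_\circ.$$
The first equations hold by definition, and the last is (7). The $(2,2)$ entry of (7) gives $(b^\top Xe_2)^2=q\sigma$.

In the two-state problem, the inputs $1/(a-1)$ and $-a/(a-1)$ steer $e_2$ to zero at cost at most $5q+5\rho+1$. Hence $X_{22}\le Cq$. Since $e_1=b-e_2$, we also have $X_{11}\le2z+2X_{22}\le Ca^2q$. By Lemma 1 and (6),
$$J_\mu^*=r\Big(z+\sum_{j<\ell}\operatorname{tr}P^{(j)}\Big)\le r\Big(z+X_{11}\sum_{j<\ell}4^{-j}+X_{22}\sum_{j<\ell}\omega_j^{-2}\Big)\le Ca^2q.\qquad∎$$

### E. Proof of Lemma 4

Take $\ell=4\lceil\lambda\log_2N\rceil$, with a constant $\lambda\ge1$ chosen below. Let $(\rho_0,\sigma_0,z_0)$ be given by Lemma 3 for $\gamma$. Unmarked expectations in this proof are under $\gamma$.

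With $\theta$ from (15) and a constant $\kappa\in(0,1/2]$, define
$$Y=\psi_{z_0}(H),\qquad U=\min(Y/\theta,1),\qquad\frac{\mathrm d\mu_1}{\mathrm d\gamma}=1+\kappa(U-\mathbb EU).$$
This law is isotropic and belongs to $\mathcal C$. For large $N$, we have $z_0>2r\theta$. Hence (1) and (18) give
$$\Pr(Y>t)\asymp t^{-(d+1)/2},\qquad1\le t\le\theta.$$
Integration yields $\mathbb EU^2\le C/N$ in every case of (15).

*Indistinguishability.* The $\chi^2$ divergence of $\mu_1^{\otimes N}$ from $\gamma^{\otimes N}$ is
$$(1+\kappa^2\operatorname{Var}U)^N-1\le e^{C\kappa^2}-1.$$
Total variation is at most half its square root. Fix $\kappa$ so that this is at most $1/5$. Moreover, $\mathrm d\mu_1/\mathrm d\gamma\ge1-CN^{-1/2}$. Since $\ell=O(\log N)$, we have $\mu_1^{\otimes\ell}\ge\frac12\gamma^{\otimes\ell}$ for large $N$.

*Separation of the means.* We claim that
$$\operatorname{Cov}(U,Y)\ge c\,\varepsilon_N\,\mathbb EY.\tag{20}$$
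Fix $t_0\ge1$ with $\Pr(\|T\|\le t_0)\ge1/2$.

First let $d\ge2$. Both $\theta U$ and $Y-\theta U$ are nondecreasing functions of $Y$, so their covariance is nonnegative. If $U'$ is an independent copy of $U$, then $\operatorname{Var}U=\mathbb E(U-U')_+^2$. Restricting to $\{\theta U'\le t_0\}$ gives
$$\operatorname{Cov}(U,Y)\ge\frac{\operatorname{Var}(\theta U)}\theta\ge\frac1\theta\int_{t_0}^\theta(t-t_0)\Pr(Y>t)\,\mathrm dt\ge c\,\varepsilon_N.$$
Since $\mathbb EY\le C$, this proves (20).

Now let $d\in\{0,1\}$. The inequality $UY\ge Y-\theta U$ gives
$$\operatorname{Cov}(U,Y)\ge(1-\mathbb EU)\,\mathbb EY-\mathbb E[\theta U].$$
For $d=0$, we have $\mathbb E[\theta U]\le CN$ and $\mathbb EY\ge ca\ge cN^4$. For $d=1$, we have $\mathbb E[\theta U]\le C\log N$ and $\mathbb EY\ge c\ell$. These constants do not depend on $\lambda$. Fixing $\lambda$ large enough makes the covariance at least $\mathbb EY/2$ for large $N$. This proves (20), and therefore
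$$\Psi_{\mu_1}(z_0)\ge(1+c\,\varepsilon_N)\Psi_\gamma(z_0).\tag{21}$$

*Separation of the solutions.* Let $(\rho_1,\sigma_1,z_1)$ be given by Lemma 3 for $\mu_1$, and put $s=|\log(\sigma_1/\sigma_0)|$. The function $\psi_z$ increases in $z$, while $\psi_z/z$ decreases. Hence $\log\Psi_{\mu_1}$ is 1-Lipschitz in $\log z$. From (8), (17) and (21),
$$\log\frac{\rho_1-1}{\rho_0-1}\ge c\,\varepsilon_N-s-Ca^{-2}.$$
On the other hand, $\rho_i-1\ge c$ by (8) and (19). Since $\rho_i\asymp q\ge1$, the derivative in (16) is at least $c$ between $\rho_0$ and $\rho_1$. Thus
$$\Big|\log\frac{\rho_1-1}{\rho_0-1}\Big|\le C\Big|\log\frac{\rho_1}{\rho_0}\Big|\le Cs.$$
As $a^{-2}=o(\varepsilon_N)$, we conclude that $s\ge c\,\varepsilon_N$. ∎

### F. Proof of Theorem 2

First let $d\ge0$, and use the ring plant and the laws of Lemma 4. Let $K_i$ be the optimal feedback for $\mu_i$. Consider any linear feedback $K$ of finite cost under both laws.

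By (4), its excess cost is a sum of nonnegative quadratic forms in $x_0$. Since $\Sigma\succeq I$, replacing $x_0$ by a fixed unit vector can only decrease this sum. Choose the vector whose only nonzero block is $x^{(\ell/2)}=e_2\otimes f$, where $f\in\mathbb R^r$ is a unit vector.

At time $n=\ell/2-1$, the last block equals $(D_{\ell-1}D_{\ell/2}^{-1}e_2)\otimes f$, whatever inputs were used. The feedback $K_i$ reads only this block. Since $\omega_\ell/\omega_{\ell/2}=a$, equations (9) and (12) give
$$v_i(H):=HK_i(H)x_n=\pm a\sqrt{q\sigma_i}\,(z_iI+T)^{-1}f.$$
Keeping only slot $n$ in (4), we obtain
$$J_{\mu_i}(K)-J^*_{\mu_i}\ge z_i\,\mathbb E_{\mu_i}\big|H_nK(H_n)x_n-v_i(H_n)\big|^2.$$
The vector $H_nK(H_n)x_n$ is the same function of $H_0,\dots,H_n$ under both laws. Using $\mu_1^{\otimes\ell}\ge\frac12\gamma^{\otimes\ell}$ and (9), we get
$$\sum_{i=0}^1\Big(\frac{J_{\mu_i}(K)}{J_{\mu_i}^*}-1\Big)\ge c\,\mathbb E_\gamma|v_0(H)-v_1(H)|^2.\tag{22}$$

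On $\{\|T\|\le t_0\}$, which has probability at least $1/2$, (17) gives
$$|v_i(H)|=a\sqrt{q/\sigma_i}\,\big(1+O(a^{-2})\big),\qquad a\sqrt{q/\sigma_i}\asymp1.$$
By Lemma 4, $|v_0-v_1|\ge c\,\varepsilon_N$ on this event. The right side of (22) is therefore at least $c\,\varepsilon_N^2$.

For a sufficiently small constant $c'$, the sets
$$\mathcal K_i=\{K:J_{\mu_i}(K)<(1+c'\varepsilon_N^2)J_{\mu_i}^*\},\qquad i=0,1,$$
are thus disjoint. Every learner, randomized or not, satisfies
$$\Pr\nolimits_{\mu_0}(\hat K\notin\mathcal K_0)+\Pr\nolimits_{\mu_1}(\hat K\notin\mathcal K_1)\ge1-\mathrm{TV}(\gamma^{\otimes N},\mu_1^{\otimes N})\ge\tfrac45.$$

For $d<0$, use the construction for the square channel formed by the first $r$ rows of $H$. Pad $B$ and $M$ with zeros, and let $\mathrm d\mu_1/\mathrm d\gamma$ depend only on those rows. The proof is unchanged, because it allows the input to be any function of the channel sequence that is common to the two laws. ∎

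### G. Proof of Theorem 3

By the same padding, it suffices to treat $d=0$. Keep only the doubling cycle of the ring plant. Thus $A$ is twice a cyclic shift of $\ell$ blocks in $\mathbb R^r$, and $B$ injects into block $0$. This pair is controllable for every $\ell\ge1$. The existence argument of Appendix D applies with scalar $X$ and $\Phi\le1$, since then $a^2\rho\le\sigma\le a^2(\rho+1)$. Hence the plant is admissible.

*The iterates stay small.* The map $g_H$ preserves block diagonal matrices, and
$$g_H(P)^{(j)}=I+4P^{(j+1)}\quad(j<\ell-1),\qquad g_H(P)^{(\ell-1)}\preceq I+4(I+T).$$
The last bound follows by choosing the least-energy input with $Hu=-2x^{(\ell-1)}$ in (2).

For $t\ge1$, define $\pi_\ell=1+t$ and $\pi_j=1+4\pi_{j+1}$. Then $\pi_0\le a^2(t+2)$. On the event
$$\mathcal E=\{\|T(H_k)\|\le t\text{ for all }k<N\},$$
induction in (10) gives $P_k^{(j)}\preceq\pi_jI$ for all $j$ and all $k\le N$. By (1), $\Pr(\mathcal E^c)\le CNt^{-1/2}$.

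*A small kernel does not stabilize.* Fix a block diagonal $P\succeq0$ with $P^{(0)}\preceq\pi_0I$. Under $K_P$ and without noise, a vector $\xi$ in block $0$ returns there after $\ell$ slots as
$$\xi'=a\xi+Hu,$$
with a fresh channel $H$. Comparison with $u=0$ in (2) gives $|u|^2\le\pi_0a^2|\xi|^2$.

Let $f$ be a unit left singular vector for the least singular value of $H$. Up to sign, it is uniform on the sphere and independent of $\|T\|$. Hence, with probability at least $c\,\pi_0^{-1/2}$,
$$\|T\|\ge16r\pi_0\quad\text{and}\quad|f^\top\xi|\ge\frac{|\xi|}{2\sqrt r}.$$
On this event, $|f^\top Hu|\le\|T\|^{-1/2}|u|\le a|\xi|/(4\sqrt r)$, so $|\xi'|\ge a|\xi|/(4\sqrt r)$. Consequently, for a constant $c_1>0$,
$$\mathbb E\big[|\xi'|^2\mid\xi\big]\ge c_1a(t+2)^{-1/2}|\xi|^2.$$

Choose $t=c_1^2a^2-2$. The second moment then does not decrease from one turn to the next, and Lemma 1 gives $J_\gamma(K_P)=\infty$. On $\mathcal E$, this applies to every $P_k$ with $k\le N$, and $\Pr(\mathcal E^c)\le CN/a$. If this choice gives $t<1$, then $a$ is bounded and the claim is trivial after enlarging $C$. Since $a=2^{S/r}$, the proof is complete. ∎

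## References

[1] S. Cai and V. K. N. Lau, "Online optimal state feedback control of linear systems over wireless MIMO fading channels," arXiv:2104.09247, 2021.

[2] H. Mania, S. Tu, and B. Recht, "Certainty equivalence is efficient for linear quadratic control," arXiv:1902.07826, 2019.

[3] A. Tsiamis, I. Ziemann, M. Morari, N. Matni, and G. J. Pappas, "Learning to control linear systems can be hard," arXiv:2205.14035, 2022.

[4] X. Zeng, Z. Liu, Z. Du, N. Ozay, and M. Sznaier, "On the hardness of learning to stabilize linear systems," arXiv:2311.11151, 2023.

[5] B. D. Lee, A. Tsiamis, N. Matni, M. Morari, and J. Lygeros, "The fragility of learning LQG controllers," arXiv:2604.24442, 2026.

[6] K. Gatsis and G. J. Pappas, "Statistical learning for analysis of networked control systems over unknown channels," arXiv:1911.03422, 2019.

[7] "Learning control for LQR with unknown packet loss rate using finite channel samples," arXiv:2501.02899, 2025.

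[8] P. Coppens and P. Patrinos, "Provably stable learning control of linear dynamics with multiplicative noise," arXiv:2207.06062, 2022.

[9] K. Du, Q. Meng, and F. Zhang, "A Q-learning algorithm for discrete-time linear-quadratic control with random parameters of unknown distribution: Convergence and stabilization," arXiv:2011.04970, 2020.

[10] C. B. Peel, B. M. Hochwald, and A. L. Swindlehurst, "A vector-perturbation technique for near-capacity multiantenna multiuser communication, Part I: Channel inversion and regularization," *IEEE Trans. Commun.*, vol. 53, 2005.

[11] L. Devroye, M. Lerasle, G. Lugosi, and R. I. Oliveira, "Sub-Gaussian mean estimators," *Ann. Statist.*, vol. 44, 2016.

[12] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[13] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[14] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Mach. Learn.*, vol. 18, 1995.

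[15] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*. Springer, 1996.

[16] F. L. Lewis, D. Vrabie, and V. L. Syrmos, *Optimal Control*, 3rd ed. Wiley, 2012.
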